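# Exact and barrier-free coercivity conditions for barrier methods in equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the barrier method, with or without a regularizing term, for equilibrium problems in a reflexive Banach space. The bifunction is Brezis pseudomonotone, convex in its second variable, and satisfies mild semicontinuity and boundedness assumptions. We give a coercivity condition that is necessary and sufficient for convergence with a uniform bound on a wedge of parameters. This extends the main theorem of Bianchi, Konnov and Pini, and adds a connected branch of solutions to its conclusions. We then prove convergence under coercivity conditions that do not involve the barrier. Konnov's existence condition suffices for every barrier, provided that the regularizer and the parameter rule are adapted to the problem, and no parameter rule works for all problems. If one free variable may be added to the feasible set, a barrier admits a single regularizer, bounded on bounded sets, that serves all problems satisfying a Karamardian-type condition if and only if the barrier is locally logarithmic.

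*2020 Mathematics Subject Classification.* 90C33, 47J20, 90C51, 65K15.

*Key words and phrases.* Equilibrium problems, barrier method, regularization, coercivity conditions, logarithmic barriers, Brezis pseudomonotonicity.

## 1. Introduction

Consider a closed convex subset $D$ of a real reflexive Banach space $E$ and an equilibrium bifunction $\phi:D\times D\to\mathbb R$, that is, one vanishing on the diagonal. The equilibrium problem (EP) asks for $x^*\in D$ with

$$\phi(x^*,y)\ge 0\quad\forall y\in D. \tag{1.1}$$

Minimization problems, variational inequalities and Nash games are particular cases; see e.g. [6]. On unbounded sets, solvability follows from weak coercivity conditions; see [5, 13, 15].

The barrier method perturbs (1.1) by $\tau B+\varepsilon\mu$, where $B$ is a barrier, $\mu$ is a regularizer, and $\tau,\varepsilon\to0$. The classical method has $\varepsilon=0$. Bianchi, Konnov and Pini [4, Theorem 3.3] proved its convergence without monotonicity, for weakly upper semicontinuous $\phi(\cdot,y)$ and nonnegative $B$. Their coercivity condition asks for a move, from every distant point, that increases none of $\phi(x,\cdot)$, $B$ and $\mu$. This restricts the barrier as well as the problem. For instance, it never holds for the inverse barrier on an orthant (Section 6).

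To our knowledge, this condition has not been relaxed for barrier methods. Later work treats regularization and exterior penalties for Brezis pseudomonotone problems [2, 3]. An exterior penalty vanishes on $D$, which allows it to be left out of the coercivity condition [14]; a barrier has no such property. In finite dimensions, interior trajectories are known for classes of non-monotone complementarity problems [12, 20] and for variational inequalities on polytopes [18]. For logarithmic and power barriers in Hilbert space optimization, see [1].

In this paper we work under the assumptions **(B3)** of Section 2, which cover the setting of [4], and prove the following.

- Theorem 3.3 gives a necessary and sufficient condition for convergence, with a uniform bound, on a wedge of parameters $(\tau,\varepsilon)$. It contains Theorems 3.3 and 4.2 of [4] and also provides a connected branch of solutions.
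- Theorem 4.1 shows that the existence condition of [13] suffices for every barrier, if $\mu$ grows fast enough and $\tau$ is below a problem-dependent function of $\varepsilon$.
- When that condition holds with a uniform margin, Theorems 4.3 and 4.4 give explicit parameter rules. For logarithmic barriers they control all solutions of the auxiliary problems. For the other usual barriers they control the solutions of nearly least $\mu$-value.
- Section 5 shows that these restrictions cannot simply be dropped. It characterizes locally logarithmic barriers by a convergence property. It also shows that no deterministic method using only data away from the boundary converges for all problems satisfying the condition of [13].

## 2. Basic preliminaries

We write $\rightharpoonup$ for weak convergence and $a^+=\max\{a,0\}$. For a function $f$ we put $\Delta f(x,y)=f(y)-f(x)$. The level sets of $\mu$ are denoted by
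$$\ell_s=\{x\in D:\mu(x)\le s\}.$$

The bifunction $\phi$ is *Brezis pseudomonotone* if, whenever $x^k\rightharpoonup x$ in $D$ and $\liminf\phi(x^k,x)\ge0$, we have
$$\limsup\phi(x^k,y)\le\phi(x,y)\quad\forall y\in D.$$
This is strictly weaker than weak upper semicontinuity of all the functions $\phi(\cdot,y)$; see [17].

We continue the labelling of conditions in [4]. Our basic assumptions **(B3)** are the following.

- *$D$ is nonempty, closed and convex, $\mu:E\to\mathbb R$ is convex and continuous, and every $\ell_s$ is bounded.*
- *$B:E\to\mathbb R\cup\{+\infty\}$ is a barrier for $D$. This means that $B$ is convex and lower semicontinuous, $D^0=\operatorname{dom}B$ is a nonempty subset of $D$, and $(1-\lambda)z+\lambda y\in D^0$ for all $z\in D$, $y\in D^0$, $\lambda\in(0,1]$.*
- *$\phi$ is a Brezis pseudomonotone equilibrium bifunction, each $\phi(x,\cdot)$ is convex, and each $\phi(\cdot,y)$ is upper semicontinuous on convex hulls of finite subsets of $D$. For some $y^0\in D^0$, the function $\phi(\cdot,y^0)$ is bounded above on bounded subsets of $D$.*

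The functions $B$ and $\mu$ are weakly lower semicontinuous and have continuous affine minorants. In particular, they are bounded below on bounded sets.

In [4] one has $D=V\cap W$ and $D^0=V\cap\operatorname{int}W$, and $B\ge0$ tends to $+\infty$ at $\partial W$. Extended by $+\infty$ outside $D^0$, such a function is a barrier in our sense. The weak upper semicontinuity assumed there gives our continuity and boundedness requirements on $\phi$. The boundedness of all the sets $\ell_s$ is stated and used in [4]; we assume it directly.

We recall three coercivity conditions, each relative to a number $r$. The first is the existence condition of [13], and the other two are the hypotheses of Theorems 3.3 and 4.2 of [4].

**(C1)** *For every $x\in D\setminus\ell_r$ there is $z\in D$ with $\phi(x,z)\le0$ and $\Delta\mu(x,z)\le0$, at least one inequality being strict.*

**(C2)** *For every $x\in D^0\setminus\ell_r$ there is $z\in D^0$ with $\phi(x,z)\le0$, $\Delta B(x,z)\le0$ and $\Delta\mu(x,z)\le0$, at least one of the first two inequalities being strict.*

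**(C4)** *As* **(C2)***, but with at least one of the three inequalities strict.*

For $p=(\tau,\varepsilon)$ with $\tau>0$ and $\varepsilon\ge0$, let
$$\phi_p=\phi+\tau\Delta B+\varepsilon\Delta\mu,\qquad S(p)=\{x\in D^0:\ \phi_p(x,y)\ge0\ \ \forall y\in D^0\}.$$
For $\tau=0$ we omit the barrier term and replace $D^0$ by $D$. Thus $S(0,0)$ is the solution set of EP (1.1).

We will use the following known facts.

**Proposition 2.1.**

(a) (Fan, Glicksberg and Hoffman [10].) *If finitely many real convex functions on a nonempty convex set are nowhere simultaneously negative, then some convex combination of them is nonnegative on that set.*

(b) (Browder [8].) *Let $Q$ be a nonempty finite-dimensional compact convex set and let $f:[a,b]\times Q\to Q$ be continuous. Then $\{(t,x):f(t,x)=x\}$ has a connected subset that projects onto $[a,b]$.*

(c) *Let $F_0,F_1$ be disjoint closed subsets of a compact Hausdorff space, and suppose that no component meets both. Then the space is the disjoint union of two compact sets containing $F_0$ and $F_1$, respectively.*

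(d) *In a reflexive space, every point of the weak closure of a bounded set is the weak limit of a sequence from that set.*

**Lemma 2.2.** *Let* **(B3)** *hold, let $p_k=(\tau_k,\varepsilon_k)\to p=(\tau,\varepsilon)$ in $[0,\infty)^2$, and let $x^k\rightharpoonup x$ in $D$.*

(a) *Suppose that $\tau>0$, $x^k\in D^0$ and $\phi_{p_k}(x^k,y^0)\ge0$ for all $k$. Then $x\in D^0$. If, moreover, $y\in D^0$, $\phi_{p_k}(x^k,x)\ge0$ and $\phi_{p_k}(x^k,y)\ge0$ for all $k$, then $\phi_p(x,y)\ge0$.*

(b) *Suppose that $\tau=0$ and $x^k\in S(p_k)$ for all $k$. Then $x\in S(p)$. If $\varepsilon>0$, then also $\mu(x^k)\to\mu(x)$.*

*Proof.* (a) The right-hand side of
$$\tau_kB(x^k)\le\phi(x^k,y^0)+\tau_kB(y^0)+\varepsilon_k\Delta\mu(x^k,y^0)$$
is bounded above. Hence $B(x)\le\liminf B(x^k)<\infty$.

Put $P_k=\tau_kB+\varepsilon_k\mu$ and $P=\tau B+\varepsilon\mu$. Then $P_k\to P$ pointwise on $D^0$ and $\liminf P_k(x^k)\ge P(x)$. From $\phi(x^k,x)\ge P_k(x^k)-P_k(x)$ we get $\liminf\phi(x^k,x)\ge0$. Pseudomonotonicity now yields
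$$\phi(x,y)\ge\limsup\phi(x^k,y)\ge P(x)-P(y).$$

(b) The functions $f_k=\phi(x^k,\cdot)+\varepsilon_k\Delta\mu(x^k,\cdot)$ are convex on $D$, and $f_k(y^0)\le M$ for some $M$. Let $m\in\mathbb R$ be a lower bound for $\{B(x^k)\}$. For $y\in D^0$ we have $f_k(y)\ge\tau_k(m-B(y))\to0$. Taking $y=(1-\lambda)z+\lambda y^0$ with $z\in D$ and $0<\lambda<1$, we obtain
$$(1-\lambda)\liminf f_k(z)+\lambda M\ge0.$$
Letting $\lambda\downarrow0$ gives $\liminf f_k(z)\ge0$ for every $z\in D$.

Now consider the identity
$$\phi(x^k,x)=f_k(x)+\varepsilon_k(\mu(x^k)-\mu(x)). \tag{2.1}$$
Both terms on the right have nonnegative lower limits, so pseudomonotonicity applies. Therefore
$$0\le\limsup f_k(z)\le\phi(x,z)+\varepsilon\Delta\mu(x,z)\quad\forall z\in D.$$
It also gives $\limsup\phi(x^k,x)\le0$. Hence both terms on the right of (2.1) tend to zero, which proves the last assertion. □

## 3. The barrier method under an exact coercivity condition

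A set $\Pi\subset(0,\infty)\times[0,\infty)$ is *upward closed* if $(\tau,\varepsilon)\in\Pi$ implies $(\tau,\varepsilon')\in\Pi$ for all $\varepsilon'>\varepsilon$. A *schedule* in $\Pi$ is a continuous map $p:[0,1]\to\mathbb R^2$ with $p(0)=(0,0)$ and $p(t)\in\Pi$ for $t>0$. A *branch* is a subset of $[0,1]\times E$ that projects onto $[0,1]$ and is compact and connected in the weak topology of $\mathbb R\times E$.

We say that *the method converges on $\Pi$ with bound $r$* if the following hold:

(i) EP (1.1) has a solution in $\ell_r$;

(ii) for every $p\in\Pi$, the set $S(p)$ is nonempty and contained in $\ell_r$;

(iii) if $p_k\in\Pi$, $p_k\to(0,0)$ and $x^k\in S(p_k)$, then $\{x^k\}$ has weak limit points, and each of them lies in $\ell_r$ and solves EP (1.1);

(iv) for every schedule in $\Pi$, the set $\{(t,x):x\in S(p(t))\}$ contains a branch.

Properties (i)–(iii) correspond to the conclusions in [4]. Property (iv) is a substitute for the central path when the auxiliary problems have several solutions.

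The next proof combines Browder's theorem with the finite intersection argument of [7]. The use of Browder's theorem for complementarity problems goes back to [9].

**Lemma 3.1.** *Let* **(B3)** *hold, let $\Pi$ be upward closed, and let $R>\mu(y^0)$. Suppose that $\mu(x)\ne R$ whenever $p\in\Pi$ and $x\in S(p)$. If $p:[0,1]\to[0,\infty)^2$ is continuous and $p(t)\in\Pi$ for $t>0$, then*
$$\Sigma=\{(t,x):t\in[0,1],\ x\in S(p(t))\cap\ell_R\}$$
*contains a branch. In particular, $S(p)\cap\ell_R\ne\emptyset$ for every $p\in\Pi$.*

*Proof.* Put $C=D^0\cap\ell_R$. The proof has four steps.

*Step 1.* We show that if $p=(\tau,\varepsilon)\in\Pi$, $x\in C$ and $\phi_p(x,\cdot)\ge0$ on $C$, then $x\in S(p)$.

Apply Proposition 2.1(a) to $\phi_p(x,\cdot)$ and $\mu-R$ on $D^0$. The weight of the first function is positive, since $\mu(y^0)<R$. So there is $\lambda\ge0$ with
$$\phi_p(x,y)+\lambda(\mu(y)-R)\ge0\quad\forall y\in D^0.$$
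If $\lambda>0$, the choice $y=x$ gives $\mu(x)=R$, and then $x\in S(\tau,\varepsilon+\lambda)$. This is excluded by hypothesis. Thus $\lambda=0$ and $x\in S(p)$.

*Step 2.* Give $X=[0,1]\times\ell_R$ the weak topology, in which it is compact and Hausdorff. By Lemma 2.2 and Proposition 2.1(d), $\Sigma$ is closed in $X$.

Suppose that $\Sigma$ contains no branch. Then no component of $\Sigma$ meets both $\{t=0\}$ and $\{t=1\}$. By Proposition 2.1(c), $\Sigma$ is the disjoint union of compact, possibly empty, sets $\Sigma_0\subset\{t<1\}$ and $\Sigma_1\subset\{t>0\}$. Choose $a\in(0,1)$ and disjoint open subsets $U_0,U_1$ of $X$ such that
$$\Sigma_0\subset U_0\subset\{t<1\},\qquad\Sigma_1\subset U_1\subset\{t>a\}.$$
The compact set $A=([a,1]\times\ell_R)\setminus(U_0\cup U_1)$ is disjoint from $\Sigma$. A connected subset of $X$ whose projection is $[a,1]$ lies in neither $U_0$ nor $U_1$, so it meets $A$.

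*Step 3.* For a finite set $Y\subset C$ containing $y^0$, define
$$A_Y=\{(t,x)\in A:\ x\in C,\ \phi_{p(t)}(x,y)\ge0\ \ \forall y\in Y\}.$$
We claim that $A_Y\ne\emptyset$. Let $Q=\operatorname{co}Y\subset C$ and $T=[a,1]\times Q$. By the semicontinuity assumptions, the sets
$$O_y=\{(t,x)\in T:\phi_{p(t)}(x,y)<0\},\qquad y\in Y,$$
are open in $T$. If $A_Y=\emptyset$, these sets and $T\setminus A$ cover $T$. Take a subordinate partition of unity, with $\gamma_y$ corresponding to $O_y$ and $\gamma_*$ to $T\setminus A$, and define
$$f=\sum_{y\in Y}\gamma_y\,y+\gamma_*\,y^0:\ T\to Q.$$
By Proposition 2.1(b) and Step 2, there is $(t,x)\in A\cap T$ with $f(t,x)=x$. At this point $\gamma_*$ vanishes, so convexity gives
$$0=\phi_{p(t)}(x,x)\le\sum_{y\in Y}\gamma_y(t,x)\,\phi_{p(t)}(x,y)<0.$$
This contradiction proves the claim.

*Step 4.* Since $A_Y\cap A_{Y'}=A_{Y\cup Y'}$, the closures of the sets $A_Y$ have a common point $(t,x)\in A$. By Proposition 2.1(d), this point is the weak limit of a sequence from any given $A_Y$. Lemma 2.2(a) with $Y=\{y^0\}$ gives $x\in C$. For $y\in C$, the same lemma with $Y=\{y^0,x,y\}$ gives $\phi_{p(t)}(x,y)\ge0$. By Step 1 we get $(t,x)\in\Sigma\cap A$, a contradiction.

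The last assertion follows by taking a constant map $p(\cdot)$. □

**Corollary 3.2.** *Let* **(B3)** *hold and let $\Pi$ be upward closed and admit a schedule. If $S(p)\subset\ell_r$ for all $p\in\Pi$, then the method converges on $\Pi$ with bound $r$.*

*Proof.* Lemma 3.1 with $R>\max\{r,\mu(y^0)\}$ gives (ii) and (iv). Weak compactness of $\ell_r$ and Lemma 2.2(b) give (iii). Applying (ii) and (iii) along a schedule gives (i). □

For $\alpha>0$ and $\beta\ge0$ consider the wedge
$$\Pi_{\alpha,\beta}=\{(\tau,\varepsilon):0<\tau\le1/\alpha,\ \varepsilon\ge\beta\tau\}.$$
When $\beta=0$ it includes the classical method. The next condition allows the barrier to increase, provided that a decrease of $\phi(x,\cdot)$ or $\mu$ compensates for it.

**(C5)** *For every $x\in D^0\setminus\ell_r$ and every $N\ge0$ there is $z\in D^0$ such that*
$$\Delta B(x,z)+\alpha\phi(x,z)+\beta\Delta\mu(x,z)+N\max\{0,\phi(x,z),\Delta\mu(x,z)\}<0.$$

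**Theorem 3.3.** *Let* **(B3)** *hold, and let $\alpha>0$, $\beta\ge0$, $r\in\mathbb R$. The method converges on $\Pi_{\alpha,\beta}$ with bound $r$ if and only if* **(C5)** *holds.*

*Proof.* Fix $x\in D^0\setminus\ell_r$ and consider on $D^0$ the convex functions
$$f_1=\phi(x,\cdot),\qquad f_2=\Delta\mu(x,\cdot),\qquad f=\Delta B(x,\cdot)+\alpha f_1+\beta f_2.$$
The relations $1/\tau=\alpha+a$ and $\varepsilon/\tau=\beta+b$ define a bijection between the points $p\in\Pi_{\alpha,\beta}$ and the pairs $a,b\ge0$. Under this bijection,
$$\phi_p(x,\cdot)/\tau=f+af_1+bf_2. \tag{3.1}$$

Suppose that **(C5)** holds. Taking $N=a+b$, we see that (3.1) is negative somewhere, so $x\notin S(p)$. Hence $S(p)\subset\ell_r$ on $\Pi_{\alpha,\beta}$, and Corollary 3.2 applies.

Suppose instead that **(C5)** fails for $x$ and some $N$. Then $f$, $f+Nf_1$ and $f+Nf_2$ are nowhere simultaneously negative. By Proposition 2.1(a), there are $a,b\ge0$ with $f+af_1+bf_2\ge0$ on $D^0$. By (3.1), $x\in S(p)$ for some $p\in\Pi_{\alpha,\beta}$, and (ii) fails. □

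Condition **(C2)** implies **(C5)** for $\beta=0$ and every $\alpha>0$. Condition **(C4)** implies **(C5)** for all $\alpha,\beta>0$. Theorems 3.3 and 4.2 of [4] follow by taking $\varepsilon=0$ and $\varepsilon=\tau$, respectively. Note that the necessity of **(C5)** refers to the whole wedge, and not to a single line in it.

## 4. The barrier method under barrier-free conditions

We begin with **(C1)** and an arbitrary barrier. We require that
$$\phi(x,y^0)^+=o(\mu(x))\quad\text{as }\mu(x)\to\infty,\ x\in D. \tag{4.1}$$
This can always be arranged by rescaling the regularizer. Let $m(s)$ be the supremum of $\phi(\cdot,y^0)^+$ on $\ell_s$, with $m(s)=0$ if $\ell_s=\emptyset$, and put
$$\psi(s)=\int_0^s\big(1+u^+m(u+1)\big)\,du.$$
Then $\psi$ is convex and strictly increasing, and $\psi(s)\ge(s-1)m(s)$ for $s\ge1$. So $\psi\circ\mu$ satisfies (4.1). The substitution preserves **(B3)**, and it preserves **(C1)** with $\psi(r)$ in place of $r$.

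**Theorem 4.1.** *Let* **(B3)**, **(C1)** *and (4.1) hold, and let $\rho>\max\{r,\mu(y^0)\}$. There is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, vanishing only at $0$, such that the method converges on $\{0<\tau\le\omega(\varepsilon)\}$ with bound $\rho$.*

*Proof.* Let $c$ bound $\|\cdot-y^0\|$ on $\ell_{\mu(y^0)+1}$. By convexity,
$$\|x-y^0\|\le c\max\{1,\mu(x)-\mu(y^0)\}\quad\forall x\in D.$$
Since $B$ has a continuous affine minorant, $-B\le c'(1+|\mu|)$ on $D$ for some $c'$.

We claim that for each integer $n\ge1$ there is $t_n>0$ such that $S(\tau,\varepsilon)\subset\ell_\rho$ whenever $0<\tau\le t_n$ and $\varepsilon\ge1/n$. Otherwise there are $\tau_k\downarrow0$, $\varepsilon_k\ge1/n$ and $x^k\in S(\tau_k,\varepsilon_k)$ with $\mu(x^k)>\rho$. They satisfy
$$\varepsilon_k(\mu(x^k)-\mu(y^0))\le\phi(x^k,y^0)+\tau_k\big(B(y^0)+c'(1+|\mu(x^k)|)\big).$$
By (4.1), $\{\mu(x^k)\}$ is bounded, and hence so is $\{x^k\}$. Since $\mu(x^k)-\mu(y^0)>\rho-\mu(y^0)>0$, the same inequality bounds $\{\varepsilon_k\}$.

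Along a subsequence, $x^k\rightharpoonup x$ and $\varepsilon_k\to\varepsilon>0$. Lemma 2.2(b) gives $x\in S(0,\varepsilon)$ and $\mu(x)\ge\rho>r$. But then **(C1)** provides $z\in D$ with $\phi(x,z)+\varepsilon\Delta\mu(x,z)<0$. This contradiction proves the claim.

We may assume that $t_n\downarrow0$. Put $\omega(0)=0$ and $\omega(1/n)=t_{n+1}$, interpolate linearly, and keep $\omega$ constant on $[1,\infty)$. Then $S(\tau,\varepsilon)\subset\ell_\rho$ whenever $0<\tau\le\omega(\varepsilon)$, and $t\mapsto(\omega(t),t)$ is a schedule. Corollary 3.2 completes the proof. □

The function $\omega$ depends on $\phi$, and Section 5 shows that this is unavoidable. To obtain explicit rules we add a margin to **(C1)**.

**(C6)** *There are $r$ and $\delta>0$ such that for every $x\in D\setminus\ell_r$ there is $z\in D$ with*
$$\max\{\phi(x,z),\Delta\mu(x,z)\}\le0\quad\text{and}\quad\min\{\phi(x,z),\Delta\mu(x,z)\}\le-\delta.$$

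We also use a non-strict condition of the classical type found in [7, 11]. It involves neither $B$ nor $\mu$.

**(K)** *There is a bounded set $K\subset D$ such that for every $x\in D\setminus K$ there is $z\in K$ with $\phi(x,z)\le0$.*

In both conditions $B(z)$ may be infinite. We therefore work with the directional derivative
$$B'(x;z-x)=\lim_{t\downarrow0}\frac{B(x+t(z-x))-B(x)}t\in[-\infty,\infty),\qquad x\in D^0,\ z\in D.$$
For $\nu>0$, call $B$ *$\nu$-logarithmic* if $B'(x;z-x)\le\nu$ for all $x\in D^0$ and $z\in D$. Call it *locally logarithmic* if
$$\nu(s)=\sup\big(\{0\}\cup\{B'(x;z-x):x\in D^0,\ z\in D,\ \|x\|,\|z\|\le s\}\big)$$
is finite for every $s\ge0$. The inequality $B'(x;z-x)\le\nu$ is a well-known property of self-concordant barriers [16]. Here no smoothness is assumed.

**Example 4.2.**

(i) Let $q_1,\dots,q_m$ be continuous, concave and nonnegative on $D$, and all positive at some point. Since $q_i(x+t(z-x))\ge(1-t)q_i(x)$, the function $-\sum_i\ln q_i$ is an $m$-logarithmic barrier. For convex constraints $h_i\le0$ one can take $q_i=-h_i$ or $q_i=\min\{-h_i,1\}$.

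(ii) Let $D$ be the nonnegative cone of $L^2(0,1)$, which has empty interior. By the same estimate, $B(x)=-\int_0^1\ln x$ is a $1$-logarithmic barrier. Its lower semicontinuity follows from Fatou's lemma applied to $x-\ln x$.

(iii) On $[0,\infty)$, the barriers $1/x$ and $((-\ln x)^+)^q$ with $q>1$ are not locally logarithmic. To see this, take $z=0$ and let $x\downarrow0$.

**Theorem 4.3.**

(a) *Let* **(B3)** *and* **(C6)** *hold and let $B$ be $\nu$-logarithmic. Then the method converges on $\{0<\nu\tau<\delta\min\{1,\varepsilon\}\}$ with bound $r$. If $z$ in* **(C6)** *can always be chosen with $\phi(x,z)\le-\delta$, the same holds on $\{0<\nu\tau<\delta,\ \varepsilon\ge0\}$, which includes the classical method.*

(b) *Let $B$ be a locally logarithmic barrier for $D$. There is a coercive convex function $\mu$, bounded on bounded sets and depending only on $B$, such that for every $\phi$ satisfying* **(B3)** *and* **(K)** *the method converges on $\{0<\tau\le\varepsilon\}$ with some bound. If $B$ is $\nu$-logarithmic, one can take $\mu=\|\cdot\|^2/2$.*

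*Proof.* Let $\tau>0$, $x\in S(\tau,\varepsilon)$ and $z\in D$. For $0<t<1$, test the auxiliary problem with $x+t(z-x)\in D^0$. Using the convexity of $\phi(x,\cdot)$ and $\mu$, dividing by $t$ and letting $t\downarrow0$, we get
$$\phi(x,z)+\varepsilon\Delta\mu(x,z)+\tau B'(x;z-x)\ge0. \tag{4.2}$$
All the parameter sets in the statement are upward closed and admit linear schedules. By Corollary 3.2 it suffices to bound $S(p)$.

(a) Suppose that $x\notin\ell_r$ and take $z$ from **(C6)**. The left-hand side of (4.2) is at most $-\delta\min\{1,\varepsilon\}+\nu\tau$ in the first case, and at most $-\delta+\nu\tau$ in the second. Each bound is negative on the corresponding parameter set, a contradiction.

(b) Put $\psi(s)=\int_0^s(1+\nu(u+1))\,du$ for $s\ge0$, and $\mu(x)=\psi(\|x\|)$. The integrand is nondecreasing and at least $1$. So $\mu$ is convex, coercive and bounded on bounded sets, and
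$$\psi(s)-\psi(s-1)\ge1+\nu(s)\quad\text{for }s\ge1.$$
Let $\rho=\sup_{z\in K}\|z\|$. If $\|x\|\ge\rho+1$ and $z$ is given by **(K)**, the left-hand side of (4.2) is at most
$$-\varepsilon(1+\nu(\|x\|))+\tau\nu(\|x\|)<0.$$
Hence $S(p)\subset\ell_{\psi(\rho+1)}$.

Finally, let $B$ be $\nu$-logarithmic and $\mu=\|\cdot\|^2/2$. Either $x\in K$, or (4.2) and **(K)** give $\mu(x)\le\mu(z)+\nu$ for some $z\in K$. In both cases $\mu(x)\le\rho^2/2+\nu$. □

Part (b) covers the choice $\varepsilon=\tau$ of [4] for all $\tau>0$. For the barriers of Example 4.2(iii) an explicit rule is still available, provided that the solutions are selected.

**Theorem 4.4.** *Let* **(B3)** *and* **(C6)** *hold. Suppose that $B\ge0$ and that*
$$B((1-\lambda)z+\lambda y^0)\le b(\lambda)<\infty\quad\forall z\in D,\ \lambda\in(0,1].$$
*Put $\sigma(\tau)=\inf_{0<\lambda\le1}(\lambda+\tau b(\lambda))$. Let $p_k=(\tau_k,\varepsilon_k)\to(0,0)$ with $\tau_k,\varepsilon_k>0$ and $\sigma(\tau_k)/\varepsilon_k\to0$. Then:*

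(i) *$S(p_k)\ne\emptyset$ for all large $k$;*

(ii) *every sequence $x^k\in S(p_k)$ with $\mu(x^k)\le1+\inf_{S(p_k)}\mu$ is bounded, and its weak limit points solve EP (1.1).*

*Proof.* Fix $R>\max\{r,\mu(y^0)\}$ and put $M=\sup_{\ell_R}\phi(\cdot,y^0)\ge0$. Suppose that $\tau>0$, $x\in S(\tau,\varepsilon)$ and $\mu(x)=R$. Take $z$ from **(C6)** and test with $(1-\lambda)z+\lambda y^0$. Since $\Delta\mu(x,y^0)<0$ and $B(x)\ge0$, we obtain
$$0\le-(1-\lambda)\delta\min\{1,\varepsilon\}+\lambda M+\tau b(\lambda).$$
Consequently,
$$\delta\min\{1,\varepsilon\}\le(M+\delta+1)\sigma(\tau).$$
The parameters violating this inequality form an upward closed set, which contains $p_k$ for large $k$. For these $k$, Lemma 3.1 gives $S(p_k)\cap\ell_R\ne\emptyset$. Thus $x^k\in\ell_{R+1}$, and Lemma 2.2(b) applies. □

For the inverse barrier $-\sum_i1/h_i$ one can take $b(\lambda)=B(y^0)/\lambda$. Then $\sigma(\tau)=O(\sqrt\tau)$, so $\tau_k=o(\varepsilon_k^2)$ suffices. For $\sum_i((-\ln(-h_i))^+)^q$, the choice $\lambda=\tau$ shows that $\tau_k|\ln\tau_k|^q=o(\varepsilon_k)$ suffices.

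## 5. Limits of the barrier-free approach

We first prove a converse to Theorem 4.3(b).

**Lemma 5.1.** *If a barrier $B$ for $D$ is not locally logarithmic, there is a bounded set $A\subset D$ such that*
$$\sup\{\langle\xi,z-u\rangle:\ u,z\in A,\ \xi\in\partial B(u)\}=+\infty.$$

*Proof.* Let $x\in D^0$, $z\in D$ and $B'(x;z-x)>M>0$. It suffices to find $u^n\to x$ and $\xi^n\in\partial B(u^n)$ with $\liminf\langle\xi^n,z-u^n\rangle\ge M$.

Choose $l\in E^*$ with $\langle l,z-x\rangle=M$ and put $f=B-l$. Then $x$ is the unique minimizer of $f$ on the segment $[x,z]$. Let $d$ be the distance to this segment. We have $f\ge-c(1+d)$ for some $c>0$. So for $n>c$ the function $f+nd$ is coercive and has a minimizer $u^n$. Comparison with $x$ gives
$$f(u^n)\le f(x),\qquad(n-c)\,d(u^n)\le f(x)+c.$$
Hence $d(u^n)\to0$. Since the segment is compact and $f$ is lower semicontinuous, it follows that $u^n\to x$ in norm.

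As $d$ is convex and continuous, the subdifferential sum rule gives $\xi^n\in\partial B(u^n)$ with $l-\xi^n\in n\,\partial d(u^n)$. Then
$$\langle l-\xi^n,z-u^n\rangle\le n(d(z)-d(u^n))\le0,$$
and so $\langle\xi^n,z-u^n\rangle\ge\langle l,z-u^n\rangle\to M$. □

On a bounded set the method converges with every barrier, by Corollary 3.2. To test a barrier we therefore add one free variable:
$$\widehat D=D\times\mathbb R,\qquad\widehat B(x,s)=B(x),\qquad\|(x,s)\|=\|x\|+|s|.$$

**Theorem 5.2.** *Let $B$ be a barrier for $D$ that is not locally logarithmic. Let $\mu:E\times\mathbb R\to\mathbb R$ be convex and bounded on bounded sets, and let $\tau_k>0$, $\varepsilon_k\ge0$ be arbitrary. There is an equilibrium bifunction $\phi$ on $\widehat D$ such that:*

(i) *$\phi$ is sequentially weakly upper semicontinuous in its first variable and convex in its second;*

(ii) *$\phi$ satisfies* **(K)***, even with $\le-1$ in place of $\le0$;*

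(iii) *for the barrier $\widehat B$ there are $w^k\in S(\tau_k,\varepsilon_k)$ with $\|w^k\|\to\infty$.*

*Proof.* Take $A$ from Lemma 5.1. For each fixed $k\ge1$, the subgradients of $\mu$ on $A\times\{k\}$ exist and are uniformly bounded. We can therefore choose $u^k,z^k\in A$ and $\xi^k\in\partial B(u^k)$ such that, with
$$w^k=(u^k,k),\qquad v^k=(z^k,0),\qquad\eta^k\in\partial\mu(w^k),\qquad g^k=\tau_k(\xi^k,0)+\varepsilon_k\eta^k,$$
we have $\langle g^k,v^k-w^k\rangle\ge2$. For $w=(x,s)$ put
$$\theta_k(w)=(1-2|s-k|)^+\min\{1,(\langle g^k,v^k-w\rangle-1)^+\},\qquad\theta=\sum_k\theta_k.$$
Each $\theta_k$ is weakly continuous with values in $[0,1]$. At most one of them is nonzero at any point, and all but finitely many vanish on any bounded set. Hence the equilibrium bifunction
$$\phi(w,y)=(1-\theta(w))(\|y\|-\|w\|)-\sum_k\theta_k(w)\langle g^k,y-w\rangle$$
satisfies (i).

Let $K=\{w\in\widehat D:\|w\|\le1+\sup_k\|v^k\|\}$ and take $w\in\widehat D\setminus K$. If $\theta(w)=0$, then $\phi(w,v^1)\le-1$. If $\theta_k(w)>0$, then $\langle g^k,v^k-w\rangle>1$, and so $\phi(w,v^k)\le-1$. This proves (ii).

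Finally, $\theta_k(w^k)=1$, so $\phi(w^k,y)=-\langle g^k,y-w^k\rangle$. Since $g^k$ is a subgradient of $\tau_k\widehat B+\varepsilon_k\mu$ at $w^k$, we have $w^k\in S(\tau_k,\varepsilon_k)$. Moreover, $\|w^k\|\ge k$. □

If $B$ is locally logarithmic, so is $\widehat B$. Theorems 4.3(b) and 5.2 thus give a characterization.

**Corollary 5.3.** *For a barrier $B$ the following are equivalent:*

(a) *$B$ is locally logarithmic;*

(b) *there is a coercive convex $\mu$ on $E\times\mathbb R$, bounded on bounded sets, such that for every $\phi$ on $\widehat D$ satisfying* **(B3)** *and* **(K)***, the method with barrier $\widehat B$ converges on $\{0<\tau\le\varepsilon\}$ with some bound.*

Next we show that the margin in **(C6)** cannot be dropped, whichever interior method is used. Let $D=[0,\infty)\times\mathbb R$ and $\mu=\|\cdot\|^2/2$, with the Euclidean norm. Let $\mathcal G$ be the set of continuous functions $g:D\to[-1,1]$ such that $s\,g(0,s)\ge0$ for all large $|s|$. Put
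$$\phi_g(x,y)=(y_1-x_1)+g(x)(y_2-x_2).$$
Each $\phi_g$ satisfies **(B3)** and (4.1), with any barrier. It also satisfies **(C1)**: take $z=(0,x_2)$ if $x_1>0$, and $z=0$ if $x_1=0$ and $|x_2|$ is large. Its equilibria are the points $(0,s)$ with $g(0,s)=0$.

An *interior method* is a sequence of maps $X_k:\mathcal G\to D$ with the following property. For each $g$ and $k$ there is $d>0$ such that $X_k(g')=X_k(g)$ whenever $g'\in\mathcal G$ coincides with $g$ on $\{x_1\ge d\}$. This includes every deterministic algorithm that makes finitely many, possibly adaptive, evaluations at interior points before each output.

**Theorem 5.4.** *For every interior method there is $g\in\mathcal G$ such that $\{X_k(g)\}$ is unbounded or has a limit point that is not an equilibrium of $\phi_g$.*

*Proof.* Suppose the contrary. Put $h_j(s)=4^{-j}\tanh(s-j)$. We construct $g_j\in\mathcal G$ with $g_j(0,\cdot)=h_j$, starting from $g_1(x)=h_1(x_2)$, $k_0=0$ and $d_0=1$.

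The only equilibrium for $g_j$ is $(0,j)$, so $X_k(g_j)\to(0,j)$. Choose $k_j>k_{j-1}$ with $\|X_{k_j}(g_j)\|\ge j-1$. Let $d_j\in(0,d_{j-1}]$ be as in the definition of an interior method, applied to $g_j$ and $k_j$. Define
$$g_{j+1}(x)=g_j(x)+(1-x_1/d_j)^+\big(h_{j+1}(x_2)-h_j(x_2)\big).$$
All these functions are bounded in absolute value by $\frac14+\sum_{j\ge1}(4^{-j}+4^{-j-1})=\frac23$, so they belong to $\mathcal G$.

They converge uniformly to a continuous function $g$ with $g(0,\cdot)=0$, and thus $g\in\mathcal G$. Moreover, $g=g_j$ on $\{x_1\ge d_j\}$. Therefore $\|X_{k_j}(g)\|\ge j-1$ for every $j$, a contradiction. □

To apply this to the regularized barrier method, fix a barrier with $D^0=\operatorname{int}D$ and parameters $\tau_k,\varepsilon_k>0$. Testing with $y^0$ shows that $S(\tau_k,\varepsilon_k)$ is contained in
$$\{x\in D^0:\ \tau_k\Delta B(y^0,x)+\varepsilon_k\Delta\mu(y^0,x)\le\sqrt2\,\|x-y^0\|\}.$$
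This is a compact subset of $\operatorname{int}D$ independent of $g$. Whether $x$ belongs to $S(\tau_k,\varepsilon_k)$ depends on $g$ only through $g(x)$. So any rule that selects a point as a function of the set $S(\tau_k,\varepsilon_k)$ is an interior method. In particular, $\omega$ in Theorem 4.1 cannot be chosen independently of $\phi$, even for a logarithmic barrier.

## 6. Comparison with other coercivity conditions

In the setting of [4], condition **(C4)**, and hence also **(C2)**, forces $B$ to attain its infimum. Indeed, **(C4)** gives **(C5)** for all $\alpha,\beta>0$, so Theorem 3.3 provides $x^k\in S(k,1)\cap\ell_r$. For each $y\in D^0$,
$$B(x^k)\le B(y)+\big(\phi(x^k,y)+\Delta\mu(x^k,y)\big)/k.$$
The numerator is bounded above, because $\phi(\cdot,y)$ is weakly upper semicontinuous. So every weak limit point of $\{x^k\}$ minimizes $B$. Thus neither condition holds for $B=\sum_i1/x_i$ on $\mathbb R^n_+$, whatever $\phi$ and $\mu$ are. Theorems 4.1 and 4.4 do cover this barrier.

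The remaining condition **(C3)** of [4] places the limit points in a level set of $B+\mu$; see [4, Theorem 4.1]. It can therefore hold only if EP (1.1) has a solution in $D^0$. We do not claim to contain that theorem.

The classical condition that $\phi(x,\tilde x)\to-\infty$ as $\|x\|\to\infty$ in $D$, for some $\tilde x\in D$, implies **(K)**. If $\mu$ is bounded on $K$, then **(K)** implies **(C6)** for every $\delta>0$ and a suitable $r$. Clearly, **(C6)** implies **(C1)**.

In finite dimensions **(C6)** is close to **(C1)**. Suppose that each $\phi(\cdot,y)$ is upper semicontinuous and that **(C1)** holds with $\phi(x,z)<0$, as in [4, (2.2)]. We may assume that $r\ge\mu(y^0)$. Moving $z$ slightly towards $y^0$ makes both inequalities in **(C1)** strict. By compactness, for each integer $n>r$ there is $\delta_n\in(0,1]$ such that every $x\in D$ with $n\le\mu(x)\le n+1$ admits $z\in D$ with
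$$\phi(x,z)\le0,\qquad\Delta\mu(x,z)\le-\delta_n.$$
Take a convex, strictly increasing $\psi$ whose slope is at least $1/\delta_n$ on $[n-1,\infty)$ for each such $n$. Then **(C6)** holds for $\psi\circ\mu$ with $\delta=1$.

We end with a monotone problem on which the barriers behave differently.

**Example 6.1.** Let $D=[0,\infty)\times\mathbb R$, $\mu=\|\cdot\|^2/2$ and $\phi(x,y)=x_2y_1-x_1y_2$. The equilibria are the points $(0,s)$ with $s\ge0$, and **(K)** holds with $K=\{0\}$. For $0<\tau\le1$ and $\varepsilon>0$, the auxiliary problem is strongly monotone. Its unique solution is $(\varepsilon s,s)$, where $s>0$ is given by
$$s^2=\frac{\tau}{\varepsilon(1+\varepsilon^2)}\quad\text{if }B=(-\ln x_1)^+,\qquad\qquad s^3=\frac{\tau}{\varepsilon^2(1+\varepsilon^2)}\quad\text{if }B=1/x_1.$$

For the first barrier Theorem 4.3(b) applies, and with $\varepsilon=\tau$ the solutions tend to $(0,1)$. None of the convergence theorems of [4] applies to these data. Conditions **(C2)** and **(C4)** fail by Theorem 3.3, since the solutions are unbounded along $\varepsilon=\tau^2$. Condition **(C3)** fails because no equilibrium lies in $D^0$.

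For the inverse barrier, the solutions stay bounded as $(\tau,\varepsilon)\to(0,0)$ exactly when $\tau=O(\varepsilon^2)$. So the method with $\varepsilon=\tau$ diverges, and the exponent $2$ in the rule following Theorem 4.4 cannot be lowered.
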